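# The Cost of Precision in Locally Private Learning at All Privacy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local privacy at level $\varepsilon\le d$ typically multiplies the asymptotic variance of a $d$-dimensional estimator by $d/\min\{\varepsilon,\varepsilon^2\}$. This rule says nothing about easy problems, whose variance is zero or nearly so. We determine, up to numerical constants, the sample complexity of sequentially interactive private linear regression with Gaussian covariates, at every privacy level and every noise level. Without noise, $d$ raw observations identify the parameter exactly. A private learner needs order $d+d^2\log(1/\alpha)/\min\{\varepsilon,\varepsilon^2\}$ users to reach accuracy $\alpha$, and this many suffice. The lower bound extends to all generalized linear models with these covariates. It also shows that $d^2\log(1/\alpha)$ bits of communication are necessary, whatever the message length. Our main tool is a Hardy-type inequality that bounds the Fisher information of a private message by that of the learner's current posterior.

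## 1 Introduction

When users privatize their data before releasing it, the learner pays in sample size. Bhowmick, Duchi, Freudiger, Kapoor, and Rogers [3] argue that large privacy parameters still protect high-dimensional data from reconstruction, and they design mechanisms for all $\varepsilon\le d$. Write $\bar\varepsilon=\min\{\varepsilon,\varepsilon^2\}$. On isotropic problems, their private stochastic gradient method has asymptotic covariance within $O(d/\bar\varepsilon)$ of the non-private one. In this sense privacy costs only a constant factor when $\varepsilon\asymp d$.

One aim of their design is adaptivity to easy problems, in which gradients near the optimum are small. For this reason they privatize direction and magnitude separately and develop a mechanism with relative error. Their convergence theorem, however, requires a nondegenerate gradient covariance. When that covariance vanishes, their variance bound retains a term from the privatized magnitude and yields only a $1/n$ rate. We ask how much faster any private procedure can converge.

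Our setting is linear regression. Each of $n$ users holds an independent pair
$$
X\sim \mathsf N(0,I_d),\qquad Y=\langle\theta,X\rangle+\sigma\xi,\qquad \xi\sim\mathsf N(0,1), \tag{1}
$$
where $\|\theta\|\le1$, $\xi$ is independent of $X$, and $\sigma\ge0$ is known. Each user speaks once, through a channel that may depend on all earlier messages. Let $n^\star(\alpha)$ be the least $n$ for which an $\varepsilon$-locally differentially private protocol attains $\mathbb P_\theta(\|\hat\theta-\theta\|\le\alpha)\ge2/3$ for every $\|\theta\|\le1$.

The standard lower bounds degenerate as $\sigma\to0$. They rest on strong data processing [5], on bounds for the Fisher information [2], or on likelihood ratios between neighboring models [1]. At $\sigma=0$ the distributions (1) are mutually singular, and a single bit can carry arbitrarily large Fisher information. A packing argument still gives $n^\star\gtrsim d\log(1/\alpha)/\bar\varepsilon$, which we show is too small by a factor $d$.

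The closest results for the noise-free model concern memory. Sharan, Sidford, and Valiant [13] show that a learner with $d^2/4$ bits needs $\Omega(d\log\log(1/\alpha))$ samples. Recent preprints [11] raise this to $\Omega(d\log(1/\alpha))$ for $O(d^2)$ bits. Our learner has unlimited memory, and for $\varepsilon<d$ our bound is larger by the factor $d/\bar\varepsilon$. Vempala, Wang, and Woodruff [14] prove communication lower bounds for solving worst-case integer linear systems. Our systems are random and well conditioned, and the supply of equations is unlimited.

### 1.1 Our approach and results

Throughout, $c$ and $C$ denote positive numerical constants, $\lesssim$ and $\gtrsim$ hide such constants, and $d$ exceeds a numerical constant.

**Theorem 1.** *For all $\varepsilon>0$, $\sigma\ge0$, and $0<\alpha\le1/20$,*
$$
n^\star(\alpha)\;\gtrsim\; d+\frac{d^2}{\bar\varepsilon}\log\frac1\alpha+\frac{d^2}{\bar\varepsilon\wedge d}\cdot\frac{\sigma^2}{\alpha^2}. \tag{2}
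$$
*The reverse inequality holds whenever $\log(1/\alpha)\le e^d$.*

The last term is the familiar asymptotic cost. The middle term is new. It shows that on noise-free data the $1/n$ rate can be improved to $\exp(-\Theta(n\bar\varepsilon/d^2))$, and no further. It also shows that the choice $\varepsilon\asymp d$ does not make privacy free. To match the non-private sample size $O(d)$, one needs $\varepsilon\gtrsim d\log(1/\alpha)$. A budget of this order is enough to disclose a user's entire covariate vector to precision $\alpha^{c}$.

Section 2 describes the channels we treat, which include non-private channels with short messages. Section 3 proves the lower bound. Its main result, Theorem 2, says that for $\varepsilon\le d$ one message multiplies the expected Fisher information of the posterior by at most $1+C\bar\varepsilon/d^2$. A separate argument covers $\varepsilon>d$. Section 4 gives matching procedures, and the appendix contains the longer proofs.

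### 1.2 Why noise-free data remain hard to learn from

We begin with a heuristic. Suppose the learner has located $\theta$ within distance $R$ of a point $\theta_0$. A message with privacy level $1\le\varepsilon\ll d$ describes about $\varepsilon$ coordinates of $X$. The other coordinates contribute a term of size $R$ to the residual $Y-\langle\theta_0,X\rangle$, and to the learner this term looks like noise. The noisy rate with $\sigma\asymp R$ then suggests that each halving of $R$ costs $d^2/\varepsilon$ users.

The difficulty is that this noise is not real. A user may report low-order digits of $Y$, or check many candidate parameters against the data, and the posterior may be far from Gaussian. Indeed, the heuristic is false for other covariates. If $X$ is uniform on $\{\pm1\}^d$, then $O(d)$ users who send $X$ and $O(d)$ digits of $Y$ give accuracy $e^{-d}$. With Gaussian covariates and the same message length, order $d^2$ users are necessary. A proof must therefore use more than moment or tail bounds on $X$.

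## 2 Privacy protections and protocols

A channel $Q$ is $\varepsilon$-locally differentially private if $Q(A\mid s)\le e^\varepsilon Q(A\mid s')$ for all inputs $s,s'$ and events $A$. Our lower bounds need only a weaker property.

**Definition 1.** A channel is *$\varepsilon$-bounded* if $Q(dz\mid s)=\psi_z(s)\lambda(dz)$ for a probability measure $\lambda$ and a density with $0\le\psi\le e^\varepsilon$. When $\varepsilon<1$ we also require $\psi\ge e^{-\varepsilon}$.

A private channel is $\varepsilon$-bounded, as we see by taking $\lambda=Q(\cdot\mid s_0)$ for a fixed input $s_0$. A channel with $b\ge1$ output bits is $b$-bounded, with $\lambda$ uniform.

The upper bound on $\psi$ says that the maximal leakage [10] is at most $\varepsilon$. It ensures that a message raises an adversary's overall probability of reconstruction by a factor of at most $e^\varepsilon$, for any prior and target. This is the averaged form of the protection in [3, Sec. 2.3].

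In a protocol, user $i$ applies an $\varepsilon$-bounded channel chosen as a function of $z_{1:i-1}$. All spaces are standard Borel and all densities are jointly measurable. Our lower bounds use fixed priors, so we may condition on any public randomness and take $\hat\theta$ to be a function of $z_{1:n}$.

We regard label noise as part of the channel, which then acts on the clean pair $(x,\langle\theta,x\rangle)$ and remains $\varepsilon$-bounded. The same device applies to any label drawn from a known law $p(\cdot\mid x,\langle\theta,x\rangle)$. Thus the first two terms of (2) are lower bounds for every generalized linear model with Gaussian covariates.

Call a channel *smooth* if each derivative $\partial_y^s\psi_z(x,y)$ is bounded uniformly in $(z,x,y)$. This holds automatically when $\sigma>0$, and none of our estimates depends on these bounds. The message density and the trace of its Fisher information are
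$$
f_z(\theta)=\mathbb E\,\psi_z(X,\langle\theta,X\rangle),\qquad V(\theta)=\int\frac{\|\nabla f_z(\theta)\|^2}{f_z(\theta)}\,\lambda(dz),
$$
with $0/0=0$.

It suffices to bound $V$ for $\varepsilon\ge1$. Indeed, if $\varepsilon<1$, then $\tilde\psi=1+(\psi-1)/(2\varepsilon)\in[0,2]$ defines a $1$-bounded channel. Since $f_z\ge1/e$ and $\tilde f_z\le2$,
$$
V\le 8e\,\varepsilon^2\,\tilde V. \tag{3}
$$

## 3 Lower bounds

### 3.1 The Fisher information of a private message

Let $\gamma=\mathsf N(0,I_d/d)$ and $q=2\lfloor d/20\rfloor$, so that $d/20\le q\le d/10$. Although $V$ has no pointwise bound, it can be large only on an exponentially small set, at every location and scale.

**Proposition 1.** *For every smooth $\varepsilon$-bounded channel with $\varepsilon\le d$, every $\theta_0\in\mathbb R^d$, and every $R>0$,*
$$
\|V(\theta_0+R\,\cdot)\|_{L^q(\gamma)}\le C\bar\varepsilon/R^2 .
$$

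See Appendix A.1 for a proof.

A posterior could still concentrate on the exceptional set. The next lemma shows that it would then have large Fisher information itself. The lemma is a Fefferman–Phong inequality [7], with the dependence on dimension that our application needs.

**Lemma 1.** *Let $U\ge0$ satisfy $\|U(\theta_0+R\,\cdot)\|_{L^q(\gamma)}\le R^{-2}$ for all $\theta_0$ and $R$. Then every $g\in H^1(\mathbb R^d)$ satisfies*
$$
\int Ug^2\le\frac{C}{d^2}\int\|\nabla g\|^2 .
$$

*Proof.* For $j\in\mathbb Z$ let $E_j=\{4^j<U\le4^{j+1}\}$. Let $K_R$ be convolution with $\mathsf N(0,R^2I_d/d)$, whose Fourier multiplier is $e^{-R^2\|\omega\|^2/2d}$. Markov's inequality gives $K_R1_{E_j}\le(2^jR)^{-2q}$ everywhere. Schur's test then bounds the operator norms on $L^2(\mathbb R^d)$:
$$
\|1_{E_j}K_R^{1/2}\|^2=\|1_{E_j}K_R1_{E_j}\|\le(2^jR)^{-2q}.
$$

For $k\in\mathbb Z$, let $g_k$ be the part of $g$ with frequencies $d2^{k-1}<\|\omega\|\le d2^k$. With $R=2^{-k}$ we have $\|K_R^{-1/2}g_k\|_2\le e^{d/4}\|g_k\|_2\le e^{5q}\|g_k\|_2$. As $q\ge2$, it follows that
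$$
\|1_{E_j}g_k\|_2\le\min\{1,(e^52^{k-j})^q\}\|g_k\|_2\le\min\{1,e^{10}4^{k-j}\}\|g_k\|_2 .
$$
Hence $2^j\|1_{E_j}g\|_2\le e^{10}\sum_k2^{-|j-k|}\,2^k\|g_k\|_2$. Young's inequality for sequences and Plancherel's theorem give
$$
\int Ug^2\le4\sum_j4^j\|1_{E_j}g\|_2^2\lesssim\sum_k4^k\|g_k\|_2^2\le\frac4{d^2}\int\|\nabla g\|^2. \qquad\square
$$

For $\mu\ge0$ with $\sqrt\mu\in H^1$, define $J(\mu)=4\int\|\nabla\sqrt\mu\|^2=\int\|\nabla\mu\|^2/\mu$. Applying Lemma 1 with $U=V/(C\bar\varepsilon)$ and $g=\sqrt\mu$ proves our main inequality.

**Theorem 2.** *For every smooth $\varepsilon$-bounded channel with $\varepsilon\le d$ and every such $\mu$,*
$$
\int V(\theta)\mu(\theta)\,d\theta\le\frac{C\bar\varepsilon}{d^2}\,J(\mu).
$$

For noisy labels we also use a standard pointwise bound (cf. [2]).

**Lemma 2.** *In model (1) with $\sigma>0$, every $\varepsilon$-bounded channel applied to $(X,Y)$ has $V\le C(\bar\varepsilon\wedge d)/\sigma^2$.*

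*Proof.* By (3) we may assume $\varepsilon\ge1$. The score of $(X,Y)$ is $\xi X/\sigma$, so
$$
\sigma^2V=\mathbb E\|\mathbb E[\xi X\mid Z]\|^2\le\mathbb E\big[\xi^2\|\mathbb E[X\mid Z,\xi]\|^2\big]\le d .
$$
The squared norm of a distribution's mean is at most twice its relative entropy with respect to $\mathsf N(0,I_d)$. For each fixed $\xi$, the mutual information between $X$ and $Z$ is at most $\varepsilon$. Hence also $\sigma^2V\le2\varepsilon$. $\square$

### 3.2 Consequences for estimation

We now follow the van Trees method [8], using Hardy's inequality in the last step to obtain bounds in probability. Take the prior $\mu_0(\theta)\propto\prod_j\cos^2(\pi\sqrt d\,\theta_j/2)$ on $[-d^{-1/2},d^{-1/2}]^d$. It is supported in the unit ball and has $J(\mu_0)=\pi^2d^2$.

**Corollary 1.** *Let $\theta\sim\mu_0$. Every protocol with $\varepsilon$-bounded channels satisfies*
$$
\mathbb E\|\hat\theta-\theta\|^{-2}\le11\exp\big(Cn\bar\varepsilon/d^2\big)\qquad\text{if }\varepsilon\le d, \tag{4}
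$$
$$
\mathbb E\|\hat\theta-\theta\|^{-2}\le11+\frac{Cn(\bar\varepsilon\wedge d)}{\sigma^2d^2}\qquad\text{if }\sigma>0. \tag{5}
$$

*Proof.* Suppose first that the channels are smooth. Let $\Lambda$ be the probability measure $\prod_i\lambda_i(dz_i\mid z_{1:i-1})$. With respect to $d\theta\,d\Lambda$, the pair $(\theta,Z_{1:i})$ has density $\mu_{z_{1:i}}=\mu_0f_{z_1}\cdots f_{z_i}$, where each factor may depend on earlier messages.

Each $f_z$ is nonnegative and bounded, with bounded second derivatives, so $\sqrt{f_z}$ is Lipschitz. Thus $\sqrt{\mu_{z_{1:i}}}\in H^1$. Because $\int f_z\,d\lambda=1$ and $\int\nabla f_z\,d\lambda=0$,
$$
\int J(\mu f_z)\,\lambda(dz)=J(\mu)+\int V\mu .
$$
Put $J_i=\int J(\mu_{z_{1:i}})\,d\Lambda$. Theorem 2 gives $J_i\le(1+C\bar\varepsilon/d^2)J_{i-1}$, and Lemma 2 gives $J_i\le J_{i-1}+C(\bar\varepsilon\wedge d)/\sigma^2$.

Hardy's inequality states that $\int\mu(\theta)\|\theta-a\|^{-2}d\theta\le J(\mu)/(d-2)^2$ for every $a\in\mathbb R^d$. Applying it to each transcript gives $\mathbb E\|\hat\theta-\theta\|^{-2}\le J_n/(d-2)^2$. Both claims follow for smooth channels, which covers (5) entirely.

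For (4) in general, add $\mathsf N(0,\eta^2)$ noise to each label and let $\eta\to0$. The smoothed $\psi_z(x,\cdot)$ converges boundedly and almost everywhere to $\psi_z(x,\cdot)$. Under the prior, $\langle\theta,x\rangle$ has a density for each $x\ne0$. By dominated convergence, the joint law of $(\theta,Z_{1:n})$ converges in total variation. The bound passes to the limit for $\min\{L,\|\hat\theta-\theta\|^{-2}\}$, and we let $L\to\infty$. $\square$

### 3.3 Privacy levels beyond the dimension

When $\varepsilon>d$, the constant in the proof of Proposition 1 grows exponentially in $\varepsilon/d$. In this regime we can afford to lose a constant factor in success probability per user, and a coarser argument suffices.

**Proposition 2.** *Let $m=\lfloor d/4\rfloor$ and let $\theta$ be uniform on the unit ball. Every protocol with $\varepsilon$-bounded channels satisfies*
$$
\mathbb P(\|\hat\theta-\theta\|\le\alpha)\le\alpha^m\big(C^de^\varepsilon\big)^{\lceil n/m\rceil}.
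$$

See Appendix A.2 for a proof. It processes samples in blocks, as the work on memory [11] does, and it may overlap with that work in method. Our main contribution is the range $\varepsilon<d$, where Proposition 2 gives only $n\gtrsim d\log(1/\alpha)$.

*Proof of the lower bound in Theorem 1.* Let $\theta$ be uniform on the unit ball, and let $P$ project onto the orthogonal complement of $X_1,\dots,X_n$. Replacing $\theta$ by $\theta-2P\theta$ preserves its joint law with the data. The success probability is therefore at most $\frac12+\frac12\mathbb P(\|P\theta\|\le\alpha)$. If $n\le d/2$, the last probability tends to zero as $d$ grows. Thus $n^\star>d/2$.

Success with probability $2/3$ implies $\mathbb E\|\hat\theta-\theta\|^{-2}\ge2/(3\alpha^2)$. Since $\alpha\le1/20$, inequality (5) gives the last term of (2), and inequality (4) gives the middle term for $\varepsilon\le d$.

For $\varepsilon>d$, we have $\lceil n/m\rceil\le2n/m$ because $n>d/2$. Proposition 2 then gives $m\log(1/\alpha)\lesssim n\varepsilon/m$, which is the middle term again. $\square$

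The proof uses only Definition 1, so it also applies to communication.

**Corollary 2.** *Suppose each user sends one $b$-bit message, with no privacy constraint. Reaching accuracy $\alpha\le1/20$ with probability $2/3$ requires $nb\gtrsim d^2\log(1/\alpha)$ for every $b\ge1$, even when $\sigma=0$.*

## 4 Mechanisms attaining the bounds

Our procedures work in rounds, each with fresh users. At the start of a round the learner holds a center $\theta_0$ and a radius $R$ such that $\Delta=\theta-\theta_0$ has norm at most $R$. Initially $\theta_0=0$ and $R=1$. Each user computes the residual $r=Y-\langle\theta_0,X\rangle$. The change from [3] is that the range used to encode magnitudes shrinks with $R$.

### 4.1 Privacy levels up to the dimension

We use the following properties of the mechanism PrivUnit [3, Sec. 4.1]. For $\varepsilon\le d$ it is $\varepsilon$-locally private and rotation equivariant. It maps a unit vector $u$ to a vector $Z$ with $\mathbb EZ=u$ and fixed norm $G\lesssim\sqrt{d/\bar\varepsilon}$.

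Let $\tau=K\sqrt{R^2+\sigma^2}$ for a large numerical constant $K$. Let $T$ clip to $[-\tau,\tau]$, and set $c_d=\mathbb E\|X\|/d\asymp d^{-1/2}$.

**Algorithm 1 (one halving round).**

1. Each of $N$ users draws a sign $S$ with mean $T(r)/\tau$.
2. The user sends $Z=\mathrm{PrivUnit}(SX/\|X\|)$.
3. The learner replaces $\theta_0$ by $\theta_0+\tau\bar Z/c_d$, where $\bar Z$ is the average message.

Privacy follows from that of PrivUnit.

**Lemma 3.** *If $N\ge C(1+\sigma^2/R^2)d^2/\bar\varepsilon$, then with probability at least $1-e^{-2d}$ the new center lies within $R/2$ of $\theta$.*

*Proof.* We first bound the bias. By symmetry, $\tau\mathbb EZ/c_d=\kappa\Delta$ for a scalar $\kappa$, and we may assume $\Delta\ne0$. The odd function $\bar T(s)=\mathbb E\,T(s+\sigma\xi)$ has derivative $\mathbb P(|s+\sigma\xi|<\tau)$, which is nonincreasing in $|s|$. Hence
$$
s^2\,\mathbb P(|s+\sigma\xi|<\tau)\le s\bar T(s)\le s^2 .
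$$
Let $X_\Delta=\langle X,\Delta\rangle/\|\Delta\|$. Then $\mathbb E[X_\Delta^2/\|X\|]=c_d$ and $\mathbb E[X_\Delta^4/\|X\|^2]=3/(d+2)$. The Cauchy–Schwarz and Chebyshev inequalities give
$$
0\le1-\kappa\le c_d^{-1}\,\mathbb E\Big[\frac{X_\Delta^2}{\|X\|}1\{|r|\ge\tau\}\Big]\le\frac CK\le\frac14 .
$$

We next bound the fluctuation. The vector $SX/\|X\|$ has density at most $2$ with respect to the uniform law on the sphere. By equivariance so does $Z/G$. Each one-dimensional projection of $Z$ is therefore sub-Gaussian with parameter $CG/\sqrt d$. A union bound over a net of the sphere gives $\|\bar Z-\mathbb EZ\|\le CG/\sqrt N$ with probability at least $1-e^{-2d}$. After multiplication by $\tau/c_d$, this is at most $R/4$. $\square$

Summing the round sizes over $R=1,\frac12,\frac14,\dots$ down to $\alpha$ gives $O\big((d^2/\bar\varepsilon)(\log(1/\alpha)+\sigma^2/\alpha^2)\big)$ users. The total failure probability is below $1/3$ when $\log(1/\alpha)\le e^d$. This proves the upper bound in Theorem 1 for $\varepsilon\le d$. Running the procedure at level $d$ extends it to $\varepsilon\le C_0d$ for any numerical constant $C_0$.

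### 4.2 Larger privacy levels

Now let $\varepsilon>C_0d$ with $C_0$ large, and put $\eta=e^{-\varepsilon/(8d)}$. Let $\mathcal L$ consist of the points of $\eta\mathbb Z^{d+1}$ with norm at most $10\sqrt d$. A volume comparison gives $|\mathcal L|\le(C/\eta)^{d+1}\le e^{\varepsilon/2}$.

**Algorithm 2 (one high-precision round, for $R\ge\sigma$).**

1. Each of $N=\lceil Cd\rceil$ users rounds the coordinates of $(X,r/R)$ to neighboring points of $\eta\mathbb Z$, independently and without bias. A result outside $\mathcal L$ is replaced by $0$.
2. The user reports this point by $\varepsilon$-randomized response on $\mathcal L$.
3. The learner fits least squares to the reports and adds $R$ times the solution to $\theta_0$.

Randomized response is $\varepsilon$-private and alters a report with probability at most $e^{-\varepsilon/2}$. By Gaussian tail bounds and standard bounds for matrices with independent sub-Gaussian entries [15, Ch. 4], the following hold with probability at least $1-e^{-2d}$:

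- no report is replaced or altered;
- the covariate matrix has least singular value at least $\sqrt N/2$;
- the vector of noise variables $\xi_i$ has norm at most $2\sqrt N$;
- the matrix of rounding errors has operator norm at most $C\eta\sqrt N\le\sqrt N/4$.

On this event the rounded covariate matrix has least singular value at least $\sqrt N/4$. The residual vector at $\Delta/R$ has norm at most $C(\eta+\sigma/R)\sqrt N$. For a numerical constant $C_1\ge1$, the new center therefore has error at most
$$
C_1(\eta R+\sigma)\le\max\{\sqrt\eta\,R,\;2C_1\sigma\},
$$
and we take the right side as the new radius.

We repeat Algorithm 2 until $R\le\max\{\alpha,2C_1\sigma\}$. This takes at most $1+16d\log(1/\alpha)/\varepsilon$ rounds. If $R$ still exceeds $\alpha$, we finish with Algorithm 1 at level $d$. Since $R\lesssim\sigma$ at that point, the finish costs $O(d\sigma^2/\alpha^2)$ users. A union bound over the $O(\log(1/\alpha))$ rounds completes the proof of Theorem 1.

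Algorithm 2 uses $O(\varepsilon)$ bits per message. Taking $\varepsilon\asymp d$ and $\sigma=0$ shows that the total $d^2\log(1/\alpha)$ in Corollary 2 is attained.

## 5 Discussion and conclusion

The factor $d/\bar\varepsilon$ in [3] describes asymptotic variance. We have shown that for Gaussian regression it also governs the speed of convergence when that variance vanishes. For $\varepsilon\le d$, PrivUnit with a shrinking range is optimal among all sequential protocols at every noise level. Removing the cost of privacy on noise-free data requires a budget that grows with the desired precision.

We have not optimized constants. Our lower bounds cover users who hold one observation and speak once, so they leave open the case of repeated participation and that of the local batches used in [3]. It would also be interesting to know whether a similar limit holds under protection against reconstruction at a single tolerance, with no bound on likelihood ratios.

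## A Technical proofs

### A.1 Proof of Proposition 1

We need two lemmas. The first makes the heuristic of Section 1.2 precise: for most $\theta$, averaging over $X$ smooths in the label. It is in the spirit of results on the smoothness of random projections [12].

Let $\phi(x,y)\ge0$ be supported on a fixed bounded interval of $y$. Assume that $\phi$ and each of its $y$-derivatives are uniformly bounded. Define
$$
g_\phi(\theta,t)=\mathbb E\,\phi(X,\langle\theta,X\rangle+t),\qquad \bar\phi(x)=\int\phi(x,y)\,dy .
$$

**Lemma 4.** *For $s\in\{0,4\}$ and every $t\in\mathbb R$,*
$$
\|\partial_t^sg_\phi(\cdot,t)\|_{L^q(\gamma)}\le C\,\big(\mathbb E\bar\phi(X)\big)^{1-1/q}\,\|\bar\phi\|_\infty^{1/q}.
$$

*Proof.* Let $p=\mathbb E\bar\phi(X)$, which we may assume is positive, and let $L=\|\bar\phi\|_\infty/p\ge1$. Fourier inversion in $y$ gives
$$
\partial_t^sg_\phi(\theta,t)=\frac1{2\pi}\,\mathbb E\int(i\omega)^s\hat\phi(X,\omega)\,e^{i\omega(\langle\theta,X\rangle+t)}\,d\omega,\qquad|\hat\phi(x,\omega)|\le\bar\phi(x).
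$$
Raise this to the even power $q$ and integrate over $\theta\sim\gamma$. We obtain
$$
\|\partial_t^sg_\phi(\cdot,t)\|_{L^q(\gamma)}^q\le p^q\int_{\mathbb R^q}\prod_{l=1}^q|\omega_l|^s\;\mathbb E\exp\Big(-\frac1{2d}\Big\|\sum_l\omega_lX_l'\Big\|^2\Big)\,d\omega, \tag{6}
$$
where the $X_l'$ are independent with density $\bar\phi/p$ relative to $\mathsf N(0,I_d)$. Their Lebesgue densities are at most $L(2\pi)^{-d/2}$.

We use the following theorem of Bobkov and Chistyakov [4]. Write $M(\cdot)$ for the essential supremum of a random vector's density. Then independent vectors $A_l$ in $\mathbb R^d$ satisfy
$$
M\Big(\sum_lA_l\Big)^{-2/d}\ge e^{-1}\sum_lM(A_l)^{-2/d}.
$$
It follows that $\sum_l\omega_lX_l'/\|\omega\|$ has density at most $L(e/2\pi)^{d/2}$. The expectation in (6) is therefore at most $L\min\{1,(ed/\|\omega\|^2)^{d/2}\}$.

The arithmetic–geometric mean inequality gives $\prod_l|\omega_l|\le(\|\omega\|^2/q)^{q/2}$. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. In polar coordinates with $\|\omega\|=u\sqrt{ed}$, the right side of (6) is thus at most
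$$
p^qL\Big(\frac{ed}q\Big)^{sq/2}\Big(\frac{2\pi e^2d}q\Big)^{q/2}\cdot q\int_0^\infty u^{(s+1)q-1}\min\{1,u^{-d}\}\,du .
$$
Since $(s+1)q\le d/2$, the integral is at most $2/q$. Since $d/q\le20$, the whole expression is at most $C^qp^qL$. $\square$

The second lemma combines Glaeser's inequality [9] with interpolation. For a function on $[-1,1]$, write $\|g\|_*=\|g\|_1+\|g^{(4)}\|_1$, with both norms taken on that interval.

**Lemma 5.** *Every nonnegative $g\in C^4[-1,1]$ satisfies $g'(0)^2\le C\,g(0)\,\|g\|_1^{1/4}\|g\|_*^{3/4}$.*

*Proof.* If $g(0)=0$, then $g'(0)=0$. Otherwise let $A=\|g\|_\infty+\|g''\|_\infty$. Since $g(\pm h)\ge0$, Taylor's formula gives $|g'(0)|\le g(0)/h+hA/2$ for $0<h\le1$. Taking $h^2=g(0)/A$ gives $g'(0)^2\le\frac94g(0)A$.

It remains to bound $A$. On any subinterval of length $h\le1$, write $g$ as a cubic Taylor polynomial plus a remainder. The remainder is at most $h^3\|g^{(4)}\|_1$ in absolute value, and its second derivative is at most $h\|g^{(4)}\|_1$. Equivalence of norms on cubics gives $A\lesssim h^{-3}\|g\|_1+h\|g^{(4)}\|_1$. Now take $h^4=\|g\|_1/\|g\|_*$. $\square$

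We turn to the proposition. By (3) we may assume $1\le\varepsilon\le d$. The channel $\psi_z(x,\langle\theta_0,x\rangle+Ry)$ is smooth and $\varepsilon$-bounded, and its Fisher trace is $R^2V(\theta_0+R\theta)$. So we may also take $\theta_0=0$ and $R=1$.

**Decomposition.** Let $\mathcal V$ be a $\frac12$-net of the unit sphere with $|\mathcal V|\le5^d$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(y-j)=1$. In particular $\int\chi=1$. For $v\in\mathcal V$ and $j,k\in\mathbb Z$, put $a_k=(|k|+1)\sqrt\varepsilon$ and
$$
\phi_{zvjk}(x,y)=\frac{|\langle v,x\rangle|}{a_k}\,1\big\{k\sqrt\varepsilon\le\langle v,x\rangle<(k+1)\sqrt\varepsilon\big\}\,\chi(y-j)\,\psi_z(x,y).
$$
For fixed $\theta$, write $g_{zvjk}(t)=g_{\phi_{zvjk}}(\theta,t)\ge0$. On the $k$th slab, $\langle v,x\rangle$ has constant sign and magnitude at most $a_k$. Since $\langle v,\nabla f_z\rangle=\mathbb E[\langle v,X\rangle\,\partial_y\psi_z(X,\langle\theta,X\rangle)]$, we have
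$$
|\langle v,\nabla f_z(\theta)\rangle|\le\sum_{j,k}a_k|g_{zvjk}'(0)|,\qquad\sum_{j,k}g_{zvjk}(0)\le f_z(\theta).
$$
Define
$$
w_{zj}(\theta)=\int_{-1}^1\mathbb E\big[\chi(\langle\theta,X\rangle+t-j)\,\psi_z(X,\langle\theta,X\rangle+t)\big]dt,\qquad H_{zjk}(\theta)=\max_{v\in\mathcal V}\|g_{zvjk}\|_* .
$$
Then $\|g_{zvjk}\|_1\le w_{zj}$ for every $v$ and $k$. Lemma 5 and the Cauchy–Schwarz inequality give
$$
\frac{\|\nabla f_z\|^2}{f_z}\le4\max_{v\in\mathcal V}\frac{\langle v,\nabla f_z\rangle^2}{f_z}\lesssim\sum_{j,k}a_k^2\,w_{zj}^{1/4}H_{zjk}^{3/4}.
$$
Let $w_j=\int w_{zj}\,\lambda(dz)$ and $H_{jk}=\int H_{zjk}\,\lambda(dz)$. Applying Hölder's inequality first in $z$ and then in $\theta$, we find
$$
\|V\|_{L^q(\gamma)}\lesssim\sum_{j,k}a_k^2\,\|w_j\|_{L^q(\gamma)}^{1/4}\,\|H_{jk}\|_{L^q(\gamma)}^{3/4}. \tag{7}
$$

**Decay in $j$.** Since $\int\psi_z\,\lambda(dz)=1$, the channel disappears from $w_j$. Markov's inequality gives
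$$
w_j(\theta)\le\mathbb P\big(|\langle\theta,X\rangle-j|\le2\big)\lesssim\frac{(1+\|\theta\|)^8}{(1+|j|)^8}.
$$
Also $\mathbb E_\gamma\|\theta\|^{8q}\le(1+8q/d)^{4q}\le16^q$. Therefore $\|w_j\|_{L^q(\gamma)}^{1/4}\lesssim(1+|j|)^{-2}$.

**Decay in $k$.** We have $\|\bar\phi_{zvjk}\|_\infty\le e^\varepsilon$. Taking a maximum over $\mathcal V$ costs at most a factor $5^{d/q}$ in $L^q$. Minkowski's inequality and Lemma 4 therefore give
$$
\|H_{jk}\|_{L^q(\gamma)}\lesssim5^{d/q}e^{\varepsilon/q}\int\max_{v\in\mathcal V}\big(\mathbb E\bar\phi_{zvjk}(X)\big)^{1-1/q}\,\lambda(dz).
$$
The prefactor is bounded by a numerical constant because $\varepsilon\le d\le20q$. We bound the integral in two ways.

First, for all $v$ and $k$,
$$
\mathbb E\bar\phi_{zvjk}(X)\le\mathbb E\int\chi(y-j)\psi_z(X,y)\,dy .
$$
The right side has $\lambda$-average one, so by Jensen's inequality the integral is at most one.

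Second, for $|k|\ge4$, the Gaussian tail bound and $\varepsilon\ge1$ give
$$
\mathbb E\bar\phi_{zvjk}(X)\le e^{\varepsilon-(|k|-1)^2\varepsilon/2}\le e^{-k^2/5}.
$$

Together these yield $\|H_{jk}\|_{L^q(\gamma)}\lesssim e^{-k^2/10}$ for all $j$ and $k$. Substituting into (7),
$$
\|V\|_{L^q(\gamma)}\lesssim\varepsilon\sum_{j,k}\frac{(|k|+1)^2e^{-3k^2/40}}{(1+|j|)^2}\lesssim\varepsilon. \qquad\square
$$

### A.2 Proof of Proposition 2

For $W:\mathbb R^d\to[0,1]$, define
$$
[W]=\sup_{\theta_0,R}\;\frac{R^m}{\operatorname{vol}B(\theta_0,R)}\int_{B(\theta_0,R)}W .
$$
Group the users into blocks of size $m$, adding silent users if necessary. For a partial transcript ending at a block boundary, let $W(\theta)$ be the probability that the protocol, continued from there under $\theta$, ends with $\|\hat\theta-\theta\|\le\alpha$.

For a complete transcript, $W$ is the indicator of a ball of radius $\alpha$, so $[W]\le\alpha^m$. For the empty transcript, $[W]$ bounds the probability in the proposition.

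One block acts as a channel with density $\Psi_z(\mathbf X,y)\le e^{m\varepsilon}$ relative to a probability measure $\lambda$. Here $\mathbf X$ is an $m\times d$ standard Gaussian matrix. The success probabilities before and after the block are related by
$$
W(\theta)=\int\mathbb E[\Psi_z(\mathbf X,\mathbf X\theta)]\,W_z(\theta)\,\lambda(dz).
$$
By backward induction, it suffices to prove that $[W]\le C^de^\varepsilon M$, where $M=\sup_z[W_z]$.

The substitutions $\theta\mapsto\theta_0+R\theta$ and $y\mapsto\mathbf X\theta_0+Ry$ preserve this relation and multiply $M$ by $R^{-m}$. So we need only bound the average of $W$ over the unit ball $B$.

**Reduction to projections.** Let $\nu_z$ be the measure with density $W_z1_B/\operatorname{vol}B$. It has mass at most $M$, and it gives mass at most $Mu^{d-m}$ to every ball of radius $u$. Let $\rho_z(\mathbf X,\cdot)$ be the density of its image under $\mathbf X$.

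This density is supported on $\{\|y\|\le\|\mathbf X\|_{\rm op}\}$. That set has expected volume at most $(C\sqrt d)^m(2\pi e/m)^{m/2}\le C^d$. Hölder's inequality with weight $\Psi_z$ gives
$$
\frac1{\operatorname{vol}B}\int_BW=\int\mathbb E\int\Psi_z\rho_z\,dy\,\lambda(dz)\le C^d\Big(e^{m\varepsilon}\sup_z\mathbb E\int\rho_z^m\,dy\Big)^{1/m}. \tag{8}
$$

**The moment bound.** We expand the power as in Drury [6]. Given $\theta_1,\dots,\theta_m$, let $D_l$ be the distance from $\theta_l$ to the affine hull of its predecessors. The Gaussian vector $(\mathbf X(\theta_l-\theta_1))_{l=2}^m$ has density at most $\prod_{l\ge2}D_l^{-m}$.

Let $\varphi_h$ be a Gaussian approximate identity on $\mathbb R^m$. Since $\rho_z*\varphi_h\to\rho_z$ almost everywhere, Fatou's lemma gives
$$
\mathbb E\int\rho_z^m\,dy\le\liminf_{h\to0}\int\mathbb E\prod_{l=2}^m\varphi_h\big(\mathbf X(\theta_l-\theta_1)\big)\,d\nu_z^{\otimes m}\le\int\prod_{l=2}^mD_l^{-m}\,d\nu_z^{\otimes m}.
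$$

Let $A$ be an affine subspace of dimension at most $m$, and let $u\le1$. The points of $B$ within distance $u$ of $A$ can be covered by $(3/u)^m$ balls of radius $2u$. Since $d\ge4m$, they have $\nu_z$-measure at most $6^dMu^{d-2m}\le6^dMu^{2m}$. Hence
$$
\int\operatorname{dist}(\theta,A)^{-m}\,\nu_z(d\theta)\le M+6^dM\int_1^\infty t^{-2}\,dt\le2\cdot6^dM .
$$
Integrating out $\theta_m,\dots,\theta_1$ in that order gives $\mathbb E\int\rho_z^m\,dy\le(2\cdot6^dM)^m$. Substituting into (8) completes the proof. $\square$
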